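\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Set}{\texttt{Set}}
\newcommand{\Walk}{\texttt{Walk}}

\begin{document}

\title{Simpler Feature Importance Computations for Tree Models:\\
Shapley and Banzhaf via Prefix Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karczmarz, Mukherjee, Sankowski and Wygocki showed that the path-dependent
Shapley values of all $n$ features of a tree ensemble can be found in
$O(TLD+n)$ time, and the Banzhaf values in $O(TL+n)$ time, when there are $T$
trees with at most $L$ leaves and depth at most $D$. We give a short,
self-contained proof of both bounds. It views the ensemble as a list of leaves
and obtains the contribution of a whole interval of that list from two prefix
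sums. Compared with the original proof and its later simplifications, it
dispenses with:
\begin{itemize}
\item the bottom-up aggregation over subtrees,
\item the correction for features tested several times on one path,
\item degree padding, interpolation and quadrature.
\end{itemize}
\end{abstract}

\section{Introduction}
A common way to explain a prediction $f(x)$ is to give each feature a score
that measures its influence on the outcome. For tree ensembles, the most widely
used scores can be computed exactly and quickly, although their definitions
involve exponentially many terms. This paper is about the reason why.

\paragraph{Feature influence.}
Let $U=\{1,\ldots,n\}$ be the features, and let $g(S)$ be an estimate of $f(x)$
made when only the features in $S\subseteq U$ are revealed. Write
$\Delta_i(S)=g(S\cup\{i\})-g(S)$. The \emph{Shapley value} and the
\emph{Banzhaf value} of feature $i$ are, respectively,
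\begin{equation}\label{eq:values}
  \phi_i=\frac1n\sum_{S\subseteq U\setminus\{i\}}\binom{n-1}{|S|}^{-1}\Delta_i(S),
  \qquad
  \beta_i=\frac1{2^{n-1}}\sum_{S\subseteq U\setminus\{i\}}\Delta_i(S).
\end{equation}
Throughout, $g$ is the path-dependent set function of Lundberg et
al.~\cite{lundberg}, recalled in Section~\ref{s:prelims}.

\paragraph{Computational complexity.}
The algorithm of~\cite{lundberg} needs $O(TLD^2+n)$ time. The main theorem of
Karczmarz et al.~\cite{kmsw} (see also~\cite{uai}) improves on this as follows.

\begin{theorem}[\cite{kmsw}]\label{t:main}
Given $x\in\mathbb{R}^n$ and an ensemble of $T$ trees, each with at most $L$
leaves and depth at most $D$, one can compute $\phi_1,\ldots,\phi_n$ in
$O(TLD+n)$ time, and $\beta_1,\ldots,\beta_n$ in $O(TL+n)$ time.
\end{theorem}

Our contribution is a simpler proof of Theorem~\ref{t:main}. The trees may be
unbalanced, a feature may be tested any number of times on a path, and no
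precomputed tables are assumed.

\subsection{Prefix Sums vs Subtree Sums}
The Shapley bound was obtained again by Yu et al.~\cite{linear}. The simplest
earlier proofs that we know of are those behind TreeGrad-Shap, by Li, Yu and
Low~\cite{treegrad}, and Quadrature-TreeSHAP, by Wettenstein, Mitchell and
Yu~\cite{quadrature}. All of these proofs, and ours, begin with a formula for
the contribution of one leaf to one feature. The version we use
(Lemma~\ref{l:leaf}) is not new: it is Owen's multilinear
formula~\cite{owen} applied to a product, and it appears
in~\cite{treegrad,quadrashap,quadrature}. A tree can have $\Theta(LD)$ nonzero
contributions, so the real task is to add them up without listing them. The
earlier proofs overcome two obstacles here.

\paragraph{Repeated features.}
They charge the leaves of a subtree to the test just above it. If the same
feature is tested again further down, some leaves are charged wrongly, and a
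correction is needed. In~\cite{kmsw,treegrad}, the leaves are classified by the
lowest test of the feature above them, and the sums of nested subtrees are
subtracted with the help of stacks or ancestor pointers.
In~\cite{quadrature,linear}, a leaf is charged at every test, and a telescoping
identity shows that the wrong charges cancel.

We group the leaves differently. A depth-first traversal changes the data of
one feature at a time. Between two consecutive changes to feature $i$ it passes
an interval of leaves that all depend on $i$ in the same way, and we charge
this interval to $i$. The intervals of one feature are disjoint, so there is
nothing to correct. Neither the algorithm nor its analysis ever asks whether a
feature has been tested before.

\paragraph{Shapley weights.}
In~\cite{kmsw,linear}, the weights applied to a leaf depend on the number of
features on its path. Leaves must then be padded to a common degree before they
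are added, and~\cite{linear} also uses inverse Vandermonde matrices.
In~\cite{treegrad,quadrature}, this is replaced by Gauss--Legendre quadrature,
which needs the exactness theorem for that rule and a supply of its nodes,
irrational in general. We keep the same integrand as a list of coefficients and
use $\int_0^1t^k\,dt=1/(k+1)$. Every polynomial division that occurs has a
divisor of degree at most one and leaves no remainder.

\section{Preliminaries}\label{s:prelims}
As in~\cite{kmsw}, an arithmetic operation or a comparison takes unit time. We
assume $D\geq1$, as otherwise all the values in~\eqref{eq:values} are zero.

\paragraph{Trees.}
An inner node $v$ has children $a_v,b_v$ and tests a feature $d_v$ against a
threshold $\theta_v$. We say that $v$ \emph{selects} $a_v$ if
$x_{d_v}<\theta_v$, and that it selects $b_v$ otherwise. A leaf $l$ stores a
number $f(l)$. Every node $v$ also stores its \emph{coverage} $r_v>0$, which
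counts the training points reaching it. Sums over $l$ range over the leaves of
the whole ensemble unless stated otherwise.

\paragraph{The set function.}
Given $S\subseteq U$, the edge from a node $v$ to its child $u$ has weight
\[
  r_u/r_v\quad\text{if }d_v\notin S,
  \qquad\qquad
  [v\text{ selects }u]\quad\text{if }d_v\in S,
\]
where $[\cdot]$ is the $0/1$ indicator. The weight of a leaf is the product of
the edge weights on its path from the root, and $g(S)$ is $1/T$ times the
weighted sum of the numbers $f(l)$. This is the output of
\cite[Algorithm~1]{kmsw}, averaged over the trees.

\paragraph{Shapley and Banzhaf values.}
Following Owen~\cite{owen}, consider the polynomial
\[
  B_i(t)=\sum_{S\subseteq U\setminus\{i\}}t^{|S|}(1-t)^{n-1-|S|}\,\Delta_i(S).
\]
Euler's integral
$\int_0^1t^k(1-t)^{n-1-k}\,dt=\frac{k!\,(n-1-k)!}{n!}=\frac1n\binom{n-1}{k}^{-1}$
and the substitution $t=1/2$ give
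\begin{equation}\label{eq:owen}
  \phi_i=\int_0^1B_i(t)\,dt,\qquad \beta_i=B_i(1/2).
\end{equation}
In both cases we therefore want the numbers $\Lambda(B_i)$, $i\in U$, for a
linear map $\Lambda:\mathbb{R}[t]\to\mathbb{R}$.

\section{Simplified Algorithm: Outline}
Each leaf $l$ gets a polynomial $G_l$ of degree at most $D$. Its contribution
to $B_i$ is $G_l$ multiplied by a factor that is determined by a single number
$\delta_{l,i}$. We walk through the ensemble and keep the sum $A$ of the
polynomials $G_l$ met so far. While the number belonging to feature $i$ stays
unchanged, all the leaves we pass have the same factor. When it is about to
change, we multiply the growth of $A$ by that factor and credit the result
to~$i$. The whole walk makes $O(TL)$ changes, counted over all features
together. One change costs $O(D)$ time for Shapley values and $O(1)$ time for
Banzhaf values.

\section{The Algorithm for Shapley and Banzhaf Values}\label{s:algorithm}

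\subsection{Leaf Contributions}
For a child $u$ of $v$, call $m_u=[v\text{ selects }u]\cdot r_v/r_u$ the
\emph{multiplier} of the edge $vu$. Putting $d_v$ into $S$ multiplies the
weight of this edge by $m_u$. For a node $v$ and a feature $j$, let
$\delta_{v,j}\geq0$ be the product of the multipliers of those edges on the
path from the root to $v$ whose upper end tests $j$. An empty product is $1$,
so the vector $\delta_v=(\delta_{v,j})_{j\in U}$ has at most $D$ entries other
than~$1$.

For a real $q$, and for a leaf $l$ in a tree with root $\rho$, put
\[
  h_q=1-t+qt,\qquad
  w_l=\frac{f(l)\,r_l}{T\,r_\rho},\qquad
  G_l=w_l\prod_{j\in U}h_{\delta_{l,j}}.
\]

\begin{lemma}\label{l:leaf}
For every $i\in U$,
\begin{equation}\label{eq:leaf}
  B_i=\sum_l(\delta_{l,i}-1)\,\frac{G_l}{h_{\delta_{l,i}}}.
\end{equation}
\end{lemma}
\begin{proof}
For $S=\emptyset$ the weight of $l$ is $r_l/r_\rho$, and putting $j$ into $S$
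multiplies it by $\delta_{l,j}$. Hence
$g(S)=\sum_lw_l\prod_{j\in S}\delta_{l,j}$, and so
$\Delta_i(S)=\sum_l(\delta_{l,i}-1)\,w_l\prod_{j\in S}\delta_{l,j}$ for
$i\notin S$. Substitute this into the definition of $B_i$ and use the expansion
\[
  \sum_{S\subseteq U\setminus\{i\}}t^{|S|}(1-t)^{n-1-|S|}\prod_{j\in S}\delta_{l,j}
  =\prod_{j\neq i}\bigl((1-t)+t\,\delta_{l,j}\bigr).\qedhere
\]
\end{proof}

\subsection{Prefix Sums}
Algorithm~\ref{alg} maintains a vector $c\in\mathbb{R}^n$, the product
$P=\prod_jh_{c_j}$, and a running sum $A$. For each feature $i$ it also keeps
an output $y_i$, and the value $M_i$ that $A$ had when $c_i$ was last assigned.
These variables are global, and all others are local.

\begin{algorithm}[ht]
\caption{Computing $y_i=\Lambda(B_i)$ for all $i\in U$.}\label{alg}
\textbf{procedure} $\Set(i,q)$
\begin{algorithmic}[1]
  \STATE $y_i:=y_i+(c_i-1)\cdot\Lambda\bigl((A-M_i)/h_{c_i}\bigr)$;\quad $M_i:=A$
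  \STATE $P:=(P/h_{c_i})\cdot h_q$;\quad $c_i:=q$
\end{algorithmic}
\textbf{procedure} $\Walk(v)$
\begin{algorithmic}[1]
  \IF{$v$ is a leaf}
    \STATE $A:=A+w_v\cdot P$
  \ELSE
    \STATE $i:=d_v$;\quad $q:=c_i$
    \STATE $\Set(i,q\cdot m_{a_v})$;\quad $\Walk(a_v)$
    \STATE $\Set(i,q\cdot m_{b_v})$;\quad $\Walk(b_v)$
    \STATE $\Set(i,q)$
  \ENDIF
\end{algorithmic}
\textbf{function} \texttt{Values}
\begin{algorithmic}[1]
  \STATE $P:=1$;\quad $A:=0$;\quad $(c_i,M_i,y_i):=(1,0,0)$ for all $i\in U$
  \STATE call $\Walk(\rho)$ for the root $\rho$ of each tree in turn
  \STATE \textbf{return} $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:correct}
The divisions in Algorithm~\ref{alg} leave no remainder, and at the end
$y_i=\Lambda(B_i)$ for every $i\in U$.
\end{lemma}
\begin{proof}
Line~2 of $\Set$ preserves $P=\prod_jh_{c_j}$, so its division is exact. By
induction on the height of $v$, the call $\Walk(v)$ leaves $c$ as it found it.
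Lines 5 and~6 then ensure that each call $\Walk(v)$ starts with $c=\delta_v$.
In particular, the visit to a leaf $l$ adds $G_l$ to $A$.

Fix $i$. The calls $\Set(i,\cdot)$ cut the sequence of visited leaves into
intervals, some possibly empty. Consider the start of one such call, and let
$R$ be the interval that it ends. Since $c_i$ and $M_i$ are only ever assigned
together,
\[
  A-M_i=\sum_{l\in R}G_l
  \qquad\text{and}\qquad
  \delta_{l,i}=c_i\ \text{ for all }l\in R.
\]
So $h_{c_i}$ divides $A-M_i$, and line~1 adds to $y_i$ the image under
$\Lambda$ of the terms of~\eqref{eq:leaf} with $l\in R$. Only the last interval
is not ended by a call. There $c_i$ already has its final value $1$, so the
corresponding terms of~\eqref{eq:leaf} are zero.
\end{proof}

\subsection{Shapley Values}\label{s:shapley}
Take $\Lambda(Q)=\int_0^1Q(t)\,dt$. By~\eqref{eq:owen} and
Lemma~\ref{l:correct}, the output is $(\phi_i)_{i\in U}$. We store polynomials
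as lists of coefficients, with the empty list for zero, so the initialization
takes $O(n)$ time.

The vector $c$ is always one of the vectors $\delta_v$, and $h_1=1$. Therefore
$P$ has degree at most $D$, and so do $A$ and all $M_i$. If
$\sum_k\alpha_kt^k=h_q\cdot\sum_k\gamma_kt^k$, then
\[
  \alpha_k=\gamma_k+(q-1)\gamma_{k-1}\qquad(\gamma_{-1}=0),
\]
which yields either list of coefficients from the other in $O(D)$ time.
Copying, adding and scaling polynomials, and computing
$\Lambda(\sum_k\gamma_kt^k)=\sum_k\gamma_k/(k+1)$, also take $O(D)$ time. There
are fewer than $2TL$ nodes, and each causes $O(1)$ such operations. The total
time is $O(TLD+n)$.

\subsection{Banzhaf Values}
Take $\Lambda(Q)=Q(1/2)$, so that the output is $(\beta_i)_{i\in U}$. Now it is
enough to store the value of each polynomial at $1/2$. Indeed, evaluation
respects sums and products. It also respects our exact divisions, because
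$h_q(1/2)=(1+q)/2\neq0$ for $q\geq0$. Each operation takes $O(1)$ time, and the
total is $O(TL+n)$. This completes the proof of Theorem~\ref{t:main}.\qed

\section{Other Related Methods}
The product form of a leaf's weight, and the idea of updating a path polynomial
by removing one factor and inserting another, go back to Lundberg et
al.~\cite{lundberg}; they are put in the language of polynomials
in~\cite{linear}. The observation that one feature can be removed from a
\emph{sum} over many leaves at once is the key idea of~\cite{kmsw}, and line~1
of $\Set$ is an instance of it. What we change is the choice of the sums.
Mohammadi et al.~\cite{quadrashap} apply the integral formula to general
product games and bound the error of quadrature with few nodes.

Our bookkeeping devices are standard elsewhere. Flattening a tree so that
prefix sums apply is the Euler tour technique of Tarjan and Vishkin~\cite{tv}.
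Bringing a coordinate's total up to date only when that coordinate changes is a
folklore trick, a variant of which is used for the averaged
perceptron~\cite{daume}. We are not aware of an earlier proof of
Theorem~\ref{t:main} based on them.

\section{Conclusions}
Both bounds of~\cite{kmsw} follow from expanding one product and splitting one
sum into intervals. A single traversal handles both values, repeated features
and multiple trees. Like the original theorem, our result counts exact
arithmetic operations. We make no claim about floating-point accuracy:
differences of prefix sums and divisions of coefficient lists may lose
precision on deep trees, and the quadrature algorithms
of~\cite{treegrad,quadrature} were designed for that setting.

\begin{thebibliography}{10}

\bibitem{daume}
H.~Daum\'e III.
\newblock \emph{Practical Structured Learning Techniques for Natural Language
Processing}.
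\newblock PhD thesis, University of Southern California, 2006.

\bibitem{uai}
A.~Karczmarz, T.~Michalak, A.~Mukherjee, P.~Sankowski, and P.~Wygocki.
\newblock Improved feature importance computation for tree models based on the
Banzhaf value.
\newblock In \emph{UAI}, PMLR 180:969--979, 2022.

\bibitem{kmsw}
A.~Karczmarz, A.~Mukherjee, P.~Sankowski, and P.~Wygocki.
\newblock Improved feature importance computations for tree models: Shapley
vs.\ Banzhaf.
\newblock arXiv:2108.04126, 2021.

\bibitem{treegrad}
W.~Li, Y.~Yu, and B.~K.~H. Low.
\newblock TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for
decision trees.
\newblock In \emph{ICLR}, 2026. arXiv:2602.11623.

\bibitem{lundberg}
S.~M. Lundberg et al.
\newblock From local explanations to global understanding with explainable AI
for trees.
\newblock \emph{Nature Machine Intelligence}, 2:56--67, 2020.

\bibitem{quadrashap}
M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet, and S.~L. Chau.
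\newblock QuadraSHAP: $\epsilon$-exact Shapley values for product games in
logarithmic parallel time.
\newblock arXiv:2605.05870, 2026.

\bibitem{owen}
G.~Owen.
\newblock Multilinear extensions of games.
\newblock \emph{Management Science}, 18(5):P64--P79, 1972.

\bibitem{tv}
R.~E. Tarjan and U.~Vishkin.
\newblock An efficient parallel biconnectivity algorithm.
\newblock \emph{SIAM Journal on Computing}, 14(4):862--874, 1985.

\bibitem{quadrature}
R.~Wettenstein, R.~Mitchell, and P.~Yu.
\newblock Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley
interactions.
\newblock arXiv:2605.04497, 2026.

\bibitem{linear}
P.~Yu, C.~Xu, A.~Bifet, and J.~Read.
\newblock Linear TreeShap.
\newblock In \emph{NeurIPS}, 2022. arXiv:2209.08192.

\end{thebibliography}

\end{document}
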